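# When the L-Curve Method Fails for Every Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogel proved that the maximum curvature rule for Tikhonov regularization, applied to the expected L-curve, does not converge when the solution is rough. We determine when the hypothesis on the solution can be dropped altogether. We work with the curve computed from the observed data, with Gaussian white noise of fixed variance, and with a search interval that contains the discrete spectrum. For convergent discretizations of bounded trace, we give a necessary and sufficient spectral condition for the rule to fail in probability for every solution and every noise level. We do the same for convergence in mean square when the discrete singular values are comparable to the continuous ones. For periodic convolution on a uniform grid, with squared Fourier coefficients of order $\exp(-p|k|^\gamma)$, the two conditions are $\gamma\ge1$ and $\gamma>1/2$. For a Lipschitz kernel on an interval, sampled with full rank at $n\ge3$ independent uniform points, the mean squared error is infinite for every solution.

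## 1. Introduction

A regularized solution of an ill-posed equation

$$Af=z \tag{1.1}$$

is only as good as the parameter used to compute it. The L-curve method [3, 5] plots the logarithm of the solution norm against the logarithm of the residual norm, and takes the parameter at which the curvature is largest. We study this method for Tikhonov regularization when the data are $n$ measurements with errors of fixed variance $\sigma^2$, and $n\to\infty$. The standard example is

$$[A_nf]_i=\int_\Omega a(x_i,t)f(t)\,dt,\qquad i=1,\dots,n. \tag{1.2}$$

Vogel [13] showed that the method does not converge in this setting if the generalized Fourier coefficients of the true solution $f^*$ decay no faster than the singular values. His analysis replaces the two squared norms by their expectations. Hanke [2] constructed a smooth solution for which the method fails as deterministic noise tends to zero. Both results concern particular kinds of solutions. Engl and Grever [1], Regińska [12], and Kindermann and Raik [9] have analyzed other rules derived from the L-curve.

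Effects that expectations conceal have been studied for other rules. Jahn and Kirilin [7] analyze the data-driven version of generalized cross validation, and Lucka et al. [11] examine the instability of risk estimators. Harrach, Jahn and Potthast [6] show that rare events can destroy mean square convergence of the discrepancy principle with an estimated noise level. Kindermann, Pereverzyev and Pilipenko [8] show that a standard noise condition for heuristic rules fails for severely ill-posed problems. Small local corners are a known practical difficulty for discrete L-curves [4].

Here we ask for which operators the L-curve method, applied to the observed data, fails for *all* solutions. We assume Gaussian noise and let the method search an interval containing the discrete spectrum. The answer, Theorem 1, involves two numbers determined by the singular values of $A_n$. One is the largest curvature $H_n$ of the expected L-curve of pure noise. The other is the effective number $r_n$ of singular values comparable to the smallest one.

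Roughly speaking, the noise creates a corner sharper than the true one with probability exponentially small in $r_n$. The error at such a corner can be large enough to outweigh this probability. We prove matching upper and lower estimates, which yield necessary and sufficient conditions both in probability and, under a comparability assumption on the spectra, in mean square. When a condition holds, the error is unbounded for every $f^*$ and every $\sigma$. When it does not, the method converges for some $f^*$ and $\sigma$. To our knowledge no such characterization was known.

Section 2 states the assumptions on the operators, and Section 3 treats the noise. Section 4 proves Theorem 1 and also carries Vogel's result on rough solutions over to the observed curve. Section 5 applies the analysis to convolution equations and to random sample points.

## 2. Operator Approximations

Let $A$ be compact and injective on an infinite-dimensional real separable Hilbert space $\mathcal H$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T=A^*A$. Let $A_n$ map $\mathcal H$ onto $R^n$, with singular system $\{u_{jn},s_{jn},v_{jn}\}$ and $s_{1n}\ge\dots\ge s_{nn}>0$. Put

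$$T_n=A_n^*A_n/n,\qquad \lambda_{jn}=s_{jn}^2/n,\qquad r_n=\sum_{j=1}^n\frac{\lambda_{nn}}{\lambda_{jn}}\in[1,n].$$

The letters $c,C$ denote positive constants, independent of $n$, whose values may change. The following two assumptions are in force through Section 4.

**Assumption 1.** $T_nf\to Tf$ for each $f\in\mathcal H$.

**Assumption 2.** $\sum_j\lambda_{jn}\le c_2$ for all $n$.

The second is Assumption 2 of [13], and the first takes the place of Assumptions 1 and 5 there. Both hold for (1.2) if $\Omega$ is compact with unit volume, $x\mapsto a(x,\cdot)\in L^2(\Omega)$ is continuous, and the points are equidistributed. They imply

$$\lambda_{jn}\le c_2/j,\qquad \liminf_n\lambda_{1n}\ge\lambda_1 .$$

The next assumption is used only where it is named.

**Assumption 3.** There is a constant $c_3$ with $c_3^{-1}\lambda_j\le\lambda_{jn}\le c_3\lambda_j$ for $1\le j\le n$.

We need one consequence. Suppose that Assumption 3 holds and $r_n\to\infty$. Set $\Sigma_n=\sum_{j\le n}\lambda_j^{-1}$, $\ell_n=\log\Sigma_n$ and $\phi_n=\ell_n/r_n$. Since $\lambda_n^{-1}\le\Sigma_n\le C\lambda_n^{-2}$, we have $\ell_n\asymp\log(1/\lambda_n)$ for large $n$. Since $\lambda_m\Sigma_m\asymp r_m$, there is an $n_0$ such that for $m\ge n_0$,

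$$\ell_m-\ell_{m-1}=-\log\Big(1-\frac1{\lambda_m\Sigma_m}\Big)\le\frac C{r_m},\qquad\text{hence}\qquad \ell_m^2-\ell_{m-1}^2\le C\phi_m .$$

If $\phi_n$ is bounded, summation gives $\ell_n=O(\sqrt n)$. If it is not, consider those $n$ for which $\phi_n=\max_{n_0\le m\le n}\phi_m$. Along them $\phi_n\to\infty$ and $\ell_n^2\le C+Cn\phi_n$, so $r_n^2=o(n)$. For $k=O(r_n)$ we also get $\ell_n^2-\ell_{n-k}^2\le Ck\phi_n=O(\ell_n)$, so $\ell_{n-k}/\ell_n\to1$. This proves

**Lemma 1.** *Let Assumption 3 hold and let $r_n\to\infty$.*

*(a) If $\log(1/\lambda_{nn})=O(r_n)$, then $\log(1/\lambda_{nn})=O(\sqrt n)$.*

*(b) Otherwise there is a subsequence along which $r_n=o(n)$, and along which $r_n^{-1}\log(1/\lambda_{n-k,n})\to\infty$ whenever $0\le k=O(r_n)$.*

## 3. Gaussian Model for Data Error

The data are

$$z=A_nf^*+\sigma\epsilon,\qquad \epsilon\sim N(0,I_n),$$

with $f^*$ and $\sigma>0$ fixed. The minimizer of $\frac1n|A_nf-z|^2+\alpha\|f\|^2$ is $f_{\alpha,n}=(T_n+\alpha)^{-1}\psi_n$, where $\psi_n=A_n^*z/n$. Define

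$$\rho(\alpha)=\tfrac1n|A_nf_{\alpha,n}-z|^2,\qquad m_i(\alpha)=\langle\psi_n,(T_n+\alpha)^{-i}\psi_n\rangle .$$

Thus $m_2=\|f_{\alpha,n}\|^2$. We use the coordinates

$$y_j=u_{jn}^Tz/\sigma=g_j+\xi_j,\qquad g_j=s_{jn}\langle f^*,v_{jn}\rangle/\sigma,\qquad \xi\sim N(0,I_n).$$

With $w_j=\alpha/(\lambda_{jn}+\alpha)$, set

$$D=\sum w_jy_j^2,\quad R=\sum w_j^2y_j^2,\quad P=D-R,\quad Q=\sum w_j^2(1-w_j)y_j^2,\quad S=P/\alpha .$$

Then

$$\frac{\sigma^2}{n}\Big(R,\ \sum(1-w_j)y_j^2,\ S,\ \frac Q{\alpha^2}\Big)=(\rho,\ m_1,\ m_2,\ m_3). \tag{3.1}$$

We write $D[x]$, and so on, when $y$ is replaced by another vector $x$. A bar means that $y$ is replaced by $(1,\dots,1)$, so that $\bar D=\mathcal E D[\xi]$. Jensen's inequality and $D[g]\le n\alpha\|f^*\|^2/\sigma^2$ give

$$\bar D(\alpha)\ge\frac{n\alpha}{\alpha+c_2/n},\qquad D[g](\alpha)\le\frac{\|f^*\|^2}{\sigma^2}\Big(\alpha+\frac{c_2}n\Big)\bar D(\alpha). \tag{3.2}$$

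Also $\bar D(\lambda_{nn})\ge r_n/2$.

We use three standard Gaussian estimates. Let $0\le p_j\le1$ and $d=\sum p_j>0$. By [10, Lemma 1], for $x>0$,

$$\Pr\Big(\Big|\sum p_j(\xi_j^2-1)\Big|>2\sqrt{dx}+2x\Big)\le2e^{-x}. \tag{3.3}$$

Next, $\mathcal E\exp(-\theta\sum p_jy_j^2)\le\prod(1+2\theta p_j)^{-1/2}\le(1+2\theta)^{-d/2}$. Taking $\theta=1/(2\delta)$ gives

$$\Pr\Big(\sum p_jy_j^2\le\delta d\Big)\le(e\delta)^{d/2}. \tag{3.4}$$

Finally, the Cauchy–Schwarz inequality applied to the likelihood ratio gives, for deterministic $h$ and Borel $G$,

$$\Pr(y\in G)\ge e^{-|h|^2}\Pr(y+h\in G)^2. \tag{3.5}$$

We require a version of (3.3) that is uniform in $\alpha$. Fix $0<\tau\le1/14$ and $1/2\le d<n$. Let $F_i=\sum w_j^i\xi_j^2$ for $i=1,2,3$. Choose grid points at which $\bar D=\min\{n,(1+\tau)^ld\}$, $l=0,1,\dots$, allowing $\alpha=\infty$. By (3.3), at each grid point $|F_i-\bar F_i|\le\tau\bar D$ except with probability $2\exp(-\tau^2\bar D/16)$. These probabilities sum to at most $Ce^{-cd}$.

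The $F_i$ increase with $\alpha$, and the increments of $\bar F_i$ are at most three times those of $\bar D$. Outside the exceptional event, therefore, $|F_i-\bar F_i|\le5\tau\bar D$ wherever $\bar D\ge d$. Each of the forms $F=P,Q,R$ is one of the $F_i$ or a difference of two, and satisfies $0\le F\le D$. Hence $D[x]\le\tau^2\bar D$ implies

$$|F[\xi+x]-F[\xi]|\le D[x]+2\sqrt{D[x]D[\xi]}\le4\tau\bar D .$$

Taking $\tau=\eta/14$, we obtain

**Lemma 2.** *Given $0<\eta<1$, there are $\tau,c,C>0$, depending only on $\eta$, with the following property. For each $d\ge1/2$, outside an event of probability $Ce^{-cd}$,*

$$|F[\xi+x]-\bar F|\le\eta\bar D\qquad(F=P,Q,R)$$

*for all $\alpha$ and $x$ such that $\bar D(\alpha)\ge d$ and $D[x](\alpha)\le\tau^2\bar D(\alpha)$.*

For fixed $\alpha$ the limits are simple. Let $\omega_n=A_n^*\epsilon/n$, so that $\|\omega_n\|^2=n^{-1}\sum\lambda_{jn}\xi_j^2$. Then $\psi_n=T_nf^*+\sigma\omega_n$ and

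$$\rho=\|T_n^{1/2}(f_{\alpha,n}-f^*)\|^2-2\sigma\langle f_{\alpha,n}-f^*,\omega_n\rangle+\sigma^2|\epsilon|^2/n. \tag{3.6}$$

By (3.3) and Assumptions 1 and 2,

$$\begin{gathered}f_{\alpha,n}\to f_\alpha=(T+\alpha)^{-1}Tf^*,\qquad m_i\to m_i^\infty=\langle Tf^*,(T+\alpha)^{-i}Tf^*\rangle,\\ \rho\to\rho^\infty=\sigma^2+\|A(f_\alpha-f^*)\|^2,\end{gathered}\tag{3.7}$$

and a deviation of any fixed size has probability $O(e^{-cn})$.

Lastly, a small residual forces a large error. Put $\Gamma=c_2\|f^*\|^2/\sigma^2$, so that $|g|^2\le\Gamma n$, and define

$$E_n=\Big\{y:\ |y|^2\le(2\Gamma+3)n,\ \ \sum_{j\ge n/2}(y_j-g_j)^2\ge n/4\Big\}.$$

Then $\Pr(y\notin E_n)=O(e^{-cn})$, and $\Pr(y+h\in E_n)\to1$ if $|h|^2=o(n)$. Project the identity $\sigma\epsilon=A_n(f_{\alpha,n}-f^*)-(A_nf_{\alpha,n}-z)$ onto the $u_{jn}$ with $j\ge n/2$. The triangle inequality shows that if $y\in E_n$ and $R(\alpha)\le n/16$, then

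$$\|f_{\alpha,n}-f^*\|^2\ge\frac{\sigma^2}{16\lambda_{\lceil n/2\rceil,n}}\ge\frac{\sigma^2n}{32c_2}. \tag{3.8}$$

## 4. Analysis of the Observed L-curve

Since $R'=2Q/\alpha$ and $S'=-2Q/\alpha^2$, the curve $(\log R,\log S)$ has tangent direction $(P,-R)$ and curvature

$$\kappa=\frac{P^2R^2/(2Q)-PR(P+R)}{(P^2+R^2)^{3/2}}. \tag{4.1}$$

This is formula (4.9) of [13] in our notation. It is homogeneous of degree zero in $(P,Q,R)$, and it has the sign of $(P/R)'$. From (4.1), (3.1) and $m_2^2\le m_1m_3$,

$$\kappa\le\frac{P^2}{2QR}=\frac{m_2^2}{2\rho m_3}\le\frac{m_1}{2\rho}\le\frac{|y|^2}{2R}. \tag{4.2}$$

In the other direction,

$$\kappa+1\ge\frac{P^2R^2}{2QD^3}. \tag{4.3}$$

Fix a relatively closed interval $J_n\subset(0,\infty)$ containing $[\lambda_{nn},\lambda_{1n}]$; the whole half-line is allowed. The L-curve parameter $\hat\alpha$ is any measurably chosen maximizer of $\kappa$ on $J_n$. Because $\kappa\to0$ as $\alpha\to0$ and as $\alpha\to\infty$, a maximizer exists if $\kappa$ is positive somewhere on $J_n$. If none exists, $\hat\alpha>0$ may be arbitrary. We write

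$$\Delta_n=\|f_{\hat\alpha,n}-f^*\|,\qquad H_n=\sup_{\alpha>0}\bar\kappa(\alpha).$$

Thus $H_n$ is the supremum of Vogel's expected curvature when $f^*=0$. It depends only on the $\lambda_{jn}$.

Call $\beta$ a *$K$-corner* if

$$P(\beta)=R(\beta)\quad\text{and}\quad Q(\beta)\le D(\beta)/K .$$

The points with $P=R$ are the stationary points of the product $RS$ considered by Regińska [12]. Since $P-R=\sum w_j(1-2w_j)y_j^2$, every corner lies in $[\lambda_{nn},\lambda_{1n}]$. By (4.3), the curvature at a $K$-corner is at least $K/32-1$.

We first show that, conversely, large curvature produces a corner. Let $\kappa(\alpha)\ge K\ge6$, and suppose that $P(\alpha)\le R(\alpha)$. Then $t=R(\alpha)/S(\alpha)\ge\alpha$, and (4.2) gives $|S'(\alpha)|\le S(\alpha)/(Kt)$. As $|S'|$ decreases and $R'=\alpha|S'|$, on the interval $[\alpha,2t]$ we have

$$S\ge(1-2/K)S(\alpha),\qquad R\le(1+2/K)R(\alpha),\qquad Q\le2R(\alpha)/K .$$

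In particular $P(2t)\ge\frac43R(\alpha)\ge R(2t)$. So $P=R$ at some $\beta\in[\alpha,2t]$, and $\beta$ is a $K$-corner.

If $P(\alpha)>R(\alpha)$, replace $(\alpha,\lambda_{jn},y_j^2)$ by $(1/\alpha,1/\lambda_{jn},y_j^2/\lambda_{jn})$. This sends $(P,R,Q)$ to $(R,P,Q)/\alpha$ and interchanges $R$ and $S$. It preserves curvature and corners, so the first case applies. We have shown

**Lemma 3.** *If $\kappa(\alpha)\ge K\ge6$, there is a $K$-corner $\beta$ for which $R(\beta)/R(\alpha)$ and $S(\beta)/S(\alpha)$ both lie in $[2/3,4/3]$.*

Next we show that two large coefficients suffice to make a corner. Let $L\ge10$ and $\lambda_{kn}\ge L^3\lambda_{nn}$. Suppose that $y_n\neq0$ and

$$y_k^2\ge4Ly_n^2,\qquad \sum_{k<j<n}y_j^2\le\frac{y_n^2}{2L},\qquad \sum_{j<n}\frac{\lambda_{nn}}{\lambda_{jn}}y_j^2\le\frac{y_n^2}{2L}. \tag{4.4}$$

Consider the sum $P-R=\sum w_j(1-2w_j)y_j^2$ at two points.

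At $\alpha=L\lambda_{nn}$, the last term is less than $-y_n^2/2$. The others add up to at most $y_n^2/2$, because $w_j\le L\lambda_{nn}/\lambda_{jn}$. So $P<R$.

At $\alpha=\lambda_{kn}/L$, the terms with $j<k$ are nonnegative, and the $k$th is at least $y_k^2/(2L)\ge2y_n^2$. The rest add up to more than $-2y_n^2$. So $P>R$.

Hence $P=R$ at an intermediate point. There $w_j(1-w_j)\le1/L$ for $j\le k$ and for $j=n$, while $D\ge y_n^2/2$. It follows that $Q\le D/L+y_n^2/(2L)\le2D/L$. This gives

**Lemma 4.** *Under the conditions just stated, including (4.4), there is an $(L/2)$-corner.*

A shift of squared length $O(r_n)$ is enough to produce (4.4). Given $K$, put $L=\max\{300,2K\}$. Let $k$ be the largest index with $\lambda_{kn}\ge L^3\lambda_{nn}$; it exists for large $n$. Since $\sum_j(\lambda_{nn}/\lambda_{jn})g_j^2\le\Gamma$, Markov's inequality shows that with probability at least $7/8$,

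$$\xi_k^2+\sum_j\frac{\lambda_{nn}}{\lambda_{jn}}y_j^2\le\nu:=8(2+\Gamma)r_n .$$

Let $t=4L^2\sqrt\nu$. Define $h_n=t$, let $h_k=\pm4\sqrt L\,t$ have the sign of $g_k$, and let the other entries of $h$ vanish. On the event above, $\tilde y=y+h$ satisfies $t/2\le\tilde y_n\le3t/2$ and

$$|\tilde y_k|\ge3\sqrt L\,t,\qquad\sum_{k<j<n}\tilde y_j^2\le L^3\nu=\frac{t^2}{16L},\qquad\sum_{j<n}\frac{\lambda_{nn}}{\lambda_{jn}}\tilde y_j^2\le2\nu+\frac{32t^2}{L^2}\le\frac{33t^2}{L^2}.$$

These inequalities imply (4.4) for $\tilde y$, so $\tilde y$ has a $K$-corner.

If $K/32-1\ge8(2\Gamma+3)$ and the data lie in $E_n$, then a $K$-corner forces $R(\hat\alpha)\le n/16$ by (4.2), and (3.8) applies at $\hat\alpha$. Together with (3.5), this yields

**Lemma 5.** *Fix $f^*$, $\sigma$ and $K$. For large $n$ there is a deterministic $h$ with $|h|^2\le Cr_n$ such that, with probability at least $7/8$, the vector $y+h$ has a $K$-corner and $|y_n+h_n|\ge1$. Moreover, along any sequence on which $r_n=o(n)$, eventually*

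$$\Pr\Big(\Delta_n^2\ge\frac{\sigma^2}{16\lambda_{\lceil n/2\rceil,n}}\Big)\ge\tfrac14e^{-Cr_n}. \tag{4.5}$$

We turn to upper bounds for the probability of a corner. Suppose that $H_n\le H$ for all $n$, and put $\eta=1/(1024(H+1))$ and $K_1=2/\eta$. Assume that at some $\beta$ we have $P=R$ and $|F-\bar F|\le\eta\bar D$ for $F=P,Q,R$. Then $\bar P,\bar R\ge\bar D/4$, and (4.3) applied to $\bar\kappa$ gives $\bar Q\ge2\eta\bar D$. Thus $Q\ge\eta\bar D>D/K_1$, and $\beta$ is not a $K_1$-corner.

Take $\tau$ from Lemma 2. By (3.2) there is a $\beta_0>0$ such that $D[g]\le\tau^2\bar D/4$ on $(0,\beta_0]$ for large $n$. Applying Lemma 2 with $x=g+h$, we obtain

**Lemma 6.** *Suppose that $H_n\le H$ for all $n$. There are $K_1,\tau,c,C$ depending only on $H$, and $\beta_0>0$ depending also on $f^*$ and $\sigma$, such that the following holds for large $n$. If $d\ge1/2$ and $|h|^2\le\tau^2d/4$, the probability that $y+h$ has a $K_1$-corner $\beta\le\beta_0$ with $\bar D(\beta)\ge d$ is at most $Ce^{-cd}$.*

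Every corner has $\bar D(\beta)\ge r_n/2$, so Lemma 6 bounds the probability of a $K_1$-corner in $(0,\beta_0]$ by $Ce^{-cr_n/2}$. To decide the borderline cases, we must show that the rate becomes arbitrarily large as $K$ grows.

Fix $I\ge1$. Write $r=r_n$ and $B=\max\{1,I/c\}$, with $c$ as in Lemma 6. If $4Br>n$, the preceding bound is already exponentially small in $n$. Otherwise define $\alpha_1<\alpha_2$ by $\bar D(\alpha_i)=iBr$. For $K\ge K_1$, Lemma 6 excludes $K$-corners in $[\alpha_1,\beta_0]$ except with probability $Ce^{-Ir}$.

By (3.2), $\alpha_2\le c_2/n$, and so $D[g](\alpha_2)\le2Br$ for large $n$. By (3.3) and (3.4) there are $0<b_1<b_2$, depending only on $I$ and $B$, such that

$$D(\lambda_{nn})\ge b_1r,\qquad D(\alpha_2)\le b_2r \tag{4.6}$$

except with probability $Ce^{-Ir}$. Put $\Lambda=5b_2/b_1$ and let $K\ge\max\{K_1,4\Lambda,16B\}$. Suppose that (4.6) holds and that $\beta<\alpha_1$ is a $K$-corner. We draw three conclusions.

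First, with $w_j=w_j(\beta)$, we have $w_j(\Lambda\beta)\ge\Lambda w_j(1-w_j)(1-\Lambda w_j)$. Therefore

$$D(\Lambda\beta)\ge\Lambda\big(P(\beta)-\Lambda Q(\beta)\big)\ge\Lambda D(\beta)/4>b_2r .$$

As $D$ is increasing, $\alpha_2<\Lambda\beta<\Lambda\alpha_1$. The function $\bar D$ is concave with derivative $\bar P/\alpha$, so

$$Br=\bar D(\alpha_2)-\bar D(\alpha_1)\le\Lambda\bar P(\alpha_1).$$

Second, $Q\ge(1-w_n)R$ at $\beta$ gives $1-w_n\le2/K$, and hence $\lambda_{nn}/\alpha_1\le4/K$. Splitting the sum that defines $r$ at $\lambda_{jn}=\alpha_1$, we get

$$r\le4\bar R(\alpha_1)+(8/K)\bar D(\alpha_1).$$

Thus $\bar R(\alpha_1)\ge r/8$. With the bound on $\bar P(\alpha_1)$, (4.3) now yields the deterministic inequality

$$\bar Q(\alpha_1)\ge qr,\qquad q=\frac1{128(H+1)B\Lambda^2}.$$

Third, since $Q/\alpha^2$ decreases,

$$Q(\alpha_1)\le\Lambda^2Q(\beta)\le\Lambda^2b_2r/K .$$

So either no such corner can occur under (4.6), or its occurrence forces $Q(\alpha_1)\le\delta\bar Q(\alpha_1)$, where $\delta=\Lambda^2b_2/(qK)$ and $\bar Q(\alpha_1)\ge qr$. The constants $q,\Lambda,b_2$ do not depend on $K$. For large $K$, (3.4) bounds the probability of this event by $(e\delta)^{qr/2}\le e^{-Ir}$. We have proved

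**Lemma 7.** *Suppose that $H_n\le H$ for all $n$, and let $I\ge1$. There is a $K\ge6$, depending only on $H$ and $I$, such that for every $f^*$ and $\sigma$ and all large $n$,*

$$\Pr\big(y\text{ has a }K\text{-corner in }(0,\beta_0]\big)\le C(e^{-Ir_n}+e^{-cn}).$$

It remains to control the error when there is no such corner. For $f^*\ne0$, let $\kappa^\infty$ be (4.1) evaluated at $(P,Q,R)=(\alpha m_2^\infty,\alpha^2m_3^\infty,\rho^\infty)$. Keep the hypotheses of Lemma 7, and let $r_n\to\infty$. Suppose that for some $\alpha_0\in(0,\lambda_1)$ and $\alpha_*>0$,

$$\kappa^\infty(\alpha_0)>\max\Big\{K,\ \frac{m_1^\infty(\alpha_*)}{2\rho^\infty(\alpha_*)}\Big\}. \tag{4.7}$$

Note that $\alpha_0\in J_n$ for large $n$. Let $G_n$ be the event that $y\in E_n$, that $\kappa(\alpha_0)\ge K$, and that there is no $K$-corner in $(0,\beta_0]$. By (3.7) and Lemma 7, $\Pr(G_n^c)\le C(e^{-Ir_n}+e^{-cn})$.

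On $G_n$, Lemma 3 associates with $\hat\alpha$ a $K$-corner $\beta$, and

$$\beta_0<\beta=R(\beta)/S(\beta)\le2\rho(\hat\alpha)/m_2(\hat\alpha).$$

Since $\rho\le\sigma^2|y|^2/n$, both $m_2(\hat\alpha)$ and $\Delta_n$ are bounded on $G_n$ by a constant.

The following statements then hold with probability tending to one. By (3.6), $\rho(\hat\alpha)\ge\sigma^2/2$. By (4.2), $m_3(\hat\alpha)\le C$. Since $m_1/\rho$ decreases, (4.2) and (4.7) give $\hat\alpha<\alpha_*$. For any $\delta>0$,

$$\|f_{\hat\alpha,n}-f_{\hat\alpha+\delta,n}\|^2=\|\delta(T_n+\hat\alpha+\delta)^{-1}f_{\hat\alpha,n}\|^2\le\delta m_3(\hat\alpha)\le C\delta .$$

By equicontinuity, $f_{\alpha,n}\to f_\alpha$ in probability uniformly for $\alpha\in[\delta,\alpha_*+\delta]$. The function $\|f_\alpha-f^*\|$ is continuous and increasing. Letting $n\to\infty$ and then $\delta\to0$ shows that $\Delta_n\le\|f_{\alpha_*}-f^*\|+o_P(1)$.

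Finally, $\Delta_n\le\|f^*\|+\sigma|y|/\sqrt{n\lambda_{nn}}$ always. By the Cauchy–Schwarz inequality, $G_n^c$ contributes at most $C\lambda_{nn}^{-1}\Pr(G_n^c)^{1/2}$ to $\mathcal E\Delta_n^2$. Hence

**Lemma 8.** *Suppose that $H_n$ is bounded, $r_n\to\infty$, and (4.7) holds with the constant $K$ of Lemma 7. Then $\Delta_n\le\|f_{\alpha_*}-f^*\|+o_P(1)$. If also $\log(1/\lambda_{nn})\le Ir_n/3$ for large $n$ and $\log(1/\lambda_{nn})=o(n)$, then*

$$\limsup_n\mathcal E\Delta_n^2\le\|f_{\alpha_*}-f^*\|^2 .$$

Condition (4.7) can be verified in two situations.

(I) If $Tf^*=\lambda f^*\neq0$, then $m_i^\infty=\lambda^2\|f^*\|^2/(\lambda+\alpha)^i$, and

$$\kappa^\infty(0+)=\frac{\|Af^*\|^2}{2\sigma^2}>\frac{m_1^\infty(\alpha_*)}{2\rho^\infty(\alpha_*)}\qquad\text{for every }\alpha_*>0 .$$

So if $\|Af^*\|^2>2K\sigma^2$, then for every $\alpha_*$ condition (4.7) holds with a small $\alpha_0$.

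(II) For any $f^*\neq0$, take $\alpha_0=\sigma^2$ and let $\sigma\to0$. By dominated convergence, $\sigma^{-2}(\alpha_0m_2^\infty,\alpha_0^2m_3^\infty,\rho^\infty)\to(\|f^*\|^2,0,1)$, so $\kappa^\infty(\alpha_0)\to\infty$. For fixed $\alpha_*$ the right side of (4.7) stays bounded. Thus (4.7) holds for small $\sigma$.

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let the noise be Gaussian, and let the curvature be maximized over an interval $J_n\supset[\lambda_{nn},\lambda_{1n}]$ as above.*

*(a) The L-curve method fails to converge in probability for every $f^*\in\mathcal H$ and every $\sigma>0$ if and only if*

$$\liminf_n r_n<\infty\qquad\text{or}\qquad\limsup_nH_n=\infty. \tag{4.8}$$

*In that case, for every $f^*$ and $\sigma$ there is a $c>0$ with $\limsup_n\Pr(\Delta_n^2\ge cn)>0$. Otherwise $\Delta_n\to0$ in probability whenever $f^*$ is an eigenvector of $T$ and $\|Af^*\|/\sigma$ is large enough.*

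*(b) Let Assumption 3 hold as well. The method fails to converge in mean square for every $f^*\in\mathcal H$ and every $\sigma>0$ if and only if*

$$\limsup_n\frac{\log(1/\lambda_{nn})}{r_n}=\infty\qquad\text{or}\qquad\limsup_nH_n=\infty. \tag{4.9}$$

*In that case $\limsup_n\mathcal E\Delta_n^2=\infty$ for every $f^*$ and $\sigma$. Otherwise $\mathcal E\Delta_n^2\to0$ whenever $f^*$ is an eigenvector of $T$ and $\|Af^*\|/\sigma$ is large enough, and*

$$\lim_{\sigma\to0}\ \limsup_n\mathcal E\Delta_n^2=0\qquad\text{for every }f^*\ne0 .$$

*Proof.* If (4.8) fails, apply Lemma 8 with $I=1$, use (I), and let $\alpha_*\to0$. If (4.9) fails, then $r_n\to\infty$, and by Lemma 1(a) the additional hypotheses of Lemma 8 hold for a suitable $I$. Then (I) and (II) give the two assertions about that case.

To prove divergence, fix $f^*$ and $\sigma$. The first two cases below exhaust (4.8), and the three together exhaust (4.9).

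*Case 1: $r_n$ is bounded along a subsequence.* The conclusion follows from (4.5) and $\lambda_{\lceil n/2\rceil,n}\le2c_2/n$.

*Case 2: $r_n\to\infty$, and $H_n\to\infty$ along a subsequence.* By Lemma 3, the vector $(1,\dots,1)$ has an $H_n$-corner $\beta_n$. There $\bar D=2\bar P\le2c_2/\beta_n$, so (3.2) gives $\beta_n\le3c_2/n$. Also $\bar D(\beta_n)\ge r_n/2\to\infty$. By (3.2) and Lemma 2, at $\beta_n$,

$$(P,R,Q)/\bar D\to(\tfrac12,\tfrac12,0)\quad\text{in probability.}$$

Hence $\kappa(\hat\alpha)\ge\kappa(\beta_n)\to\infty$ in probability, by (4.3). Now (4.2) and (3.8) show that $\Pr(\Delta_n^2\ge cn)\to1$ along the subsequence.

*Case 3: Assumption 3 holds, $r_n\to\infty$, $H_n$ is bounded, and $r_n^{-1}\log(1/\lambda_{nn})$ is unbounded.* Work along the subsequence of Lemma 1(b). Take $h$ from Lemma 5, with $K/32-1\ge\max\{K_1,8(2\Gamma+3)\}$. Choose a constant $B\ge1$ with $|h|^2\le\tau^2Br_n/4$.

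For large $n$, with probability at least $1/2$, the vector $y+h$ lies in $E_n$, has the properties in Lemma 5, and has no $K_1$-corner $\beta\le\beta_0$ with $\bar D(\beta)\ge Br_n$. Consider such data. Then $\kappa(\hat\alpha)\ge K_1$, and (4.2) and (3.8) give $m_2(\hat\alpha)\ge cn$.

The $K_1$-corner $\beta$ supplied by Lemma 3 satisfies $\beta\le2\rho(\hat\alpha)/m_2(\hat\alpha)\le C/n$. Therefore $\bar D(\beta)<Br_n$. Fewer than $2Br_n$ of the $\lambda_{jn}$ can then be at most $\beta$, so $\beta<\lambda_{n-k,n}$ with $k=\lceil2Br_n\rceil$. Since $\beta\ge\lambda_{nn}$ and $|y_n+h_n|\ge1$, we have $R(\beta)\ge1/4$. Thus

$$m_2(\hat\alpha)\ge\frac{3\sigma^2}{4n}\,\frac{R(\beta)}\beta\ge\frac c{n\lambda_{n-k,n}} .$$

The geometric mean of the two lower bounds for $m_2(\hat\alpha)$ gives $\Delta_n^2\ge c\lambda_{n-k,n}^{-1/2}$. By (3.5), for the unshifted data,

$$\mathcal E\Delta_n^2\ge c\,e^{-Cr_n}\lambda_{n-k,n}^{-1/2}.$$

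This tends to infinity by Lemma 1(b). ∎

Rough solutions fail even when (4.8) and (4.9) do not hold. To see this we adapt Vogel's argument to the observed curve. Let $f^*$ lie outside the range of $A^*$. The function $\alpha m_2^\infty/\rho^\infty$ is positive and tends to zero with $\alpha$, so it has a positive derivative at some $\alpha_0<\lambda_1$. There $\kappa^\infty(\alpha_0)=2\kappa_0>0$. Hence $\kappa(\hat\alpha)\ge\kappa_0$ with probability tending to one.

The quantity $W=\|(T+\alpha_*)^{-1/2}f^*\|$ tends to infinity as $\alpha_*\to0$. Fix $\alpha_*$ with $64\|f^*\|^4<\kappa_0\sigma^2W^2$, and fix

$$0<\delta<\min\{\|f^*\|-\|f_{\alpha_*}\|,\ W\sqrt{\alpha_*}/4\}.$$

Outside an event of vanishing probability, $\Delta_n\le\delta$ has the following consequences. Since $m_2$ decreases, $\hat\alpha<\alpha_*$. By (3.6), $\rho(\hat\alpha)\ge\sigma^2/2$. Also $m_2(\hat\alpha)\le4\|f^*\|^2$, and

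$$m_3(\hat\alpha)^{1/2}\ge\|(T_n+\alpha_*)^{-1/2}f^*\|-\delta/\sqrt{\alpha_*}\ge W/2 .$$

Then (4.2) gives $\kappa(\hat\alpha)<\kappa_0$, a contradiction. This proves

**Theorem 2.** *Under the hypotheses of Theorem 1(a), if $f^*$ is not in the range of $A^*$, there is a $\delta>0$ with $\Pr(\Delta_n>\delta)\to1$.*

Vogel's roughness assumption is $\langle f^*,v_{jn}\rangle^2\ge c_0\lambda_{jn}$. By Assumption 1 and Fatou's lemma it implies $W^2\ge c_0\sum_j\lambda_j/(\lambda_j+\alpha_*)$, which is unbounded as $\alpha_*\to0$. So his solutions are among those covered by Theorem 2.

## 5. Two Examples

In both examples $\mathcal H=L^2(0,1)$, and $A_n$ is given by (1.2).

First let $a(x,t)=a(x-t)$ be real and periodic, with Fourier coefficients $a_k$, and let $x_i=(i-1)/n$. Suppose that

$$|a_k|^2\asymp(1+|k|)^{-b}\quad(b>1)\qquad\text{or}\qquad|a_k|^2\asymp\exp(-p|k|^\gamma)\quad(p,\gamma>0). \tag{5.1}$$

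The matrix $A_nA_n^*/n$ is circulant. Its eigenvalues are $\sum_l|a_{k+ln}|^2\asymp|a_k|^2$, for $-n/2<k\le n/2$. Thus $\lambda_{jn}\asymp\lambda_j\asymp|a_{\lfloor j/2\rfloor}|^2$, and Assumptions 1–3 hold. Summation gives $r_n\asymp n$ in the polynomial case and $r_n\asymp\max\{1,n^{1-\gamma}\}$ in the exponential case.

We claim that $H_n$ is bounded in the polynomial case and when $\gamma\le1$. By Lemma 3 it suffices to prove

$$\bar P(\alpha)\le C\bar Q(\alpha)\qquad\text{for }\alpha\ge\lambda_{nn},$$

which is a condition of the Muckenhoupt type used in [8, 9]. Here $\lambda_{jn}\asymp\mu_j$, where $\mu_j=j^{-b}$ or $\exp(-p(j/2)^\gamma)$. This sequence is decreasing and log-convex, and its consecutive ratios are bounded. Up to constant factors we may therefore assume that $\lambda_{jn}=\mu_j$, and that either $\alpha\ge\mu_1$ or $\alpha=\mu_m$ with $m\le n$.

Terms with $\mu_j\le\alpha$ contribute at most twice as much to $\bar P$ as to $\bar Q$. For $\alpha=\mu_m$, put $t_i=\mu_m/\mu_{m-i}$, $0\le i<m$. The terms with $j\le m$ contribute at most $\sum t_i$ to $\bar P$ and at least $\frac18\sum t_i^2$ to $\bar Q$. Log-convexity gives $t_{2i+1}\le t_{2i}\le t_i^2$, so $\sum t_i\le2\sum t_i^2$. This proves the claim.

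In the exponential case $\log(1/\lambda_{nn})\asymp\log(1/\lambda_{\lceil n/2\rceil,n})\asymp n^\gamma$. Theorem 1 and (4.5) now give

**Corollary 1.** *For the kernels (5.1) on the uniform grid, with Gaussian noise and $J_n$ as in Section 4, the L-curve method behaves as follows.*

| Decay | Fails in probability for all $f^*,\sigma$ | Fails in mean square for all $f^*,\sigma$ |
|---|---|---|
| polynomial, or $\gamma\le1/2$ | no | no |
| $1/2<\gamma<1$ | no | yes |
| $\gamma\ge1$ | yes | yes |

*If $\gamma>1/2$, then for every $f^*$ and $\sigma$ we have $\mathcal E\Delta_n^2\ge\exp(cn^\gamma)$ for all large $n$.*

The last row includes the Poisson kernel ($\gamma=1$) and the heat kernel ($\gamma=2$). For $1/2<\gamma\le1$ the numbers $H_n$ are bounded, so the expected curve of the noise gives no sign of the divergence.

For the second example, suppose only that

$$\|a(x,\cdot)-a(x',\cdot)\|\le M|x-x'|\qquad(0\le x,x'\le1). \tag{5.2}$$

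Fix $n\ge3$. Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]$, and independent of the noise. Assume that $A_n$ has rank $n$ almost surely. Constants may now depend on $n$. Put $L=200(n+3)$.

Condition on the sample points. Since $|g|$ is bounded uniformly in these points, the event

$$|y_j|\le1\ \ (j\le n-2),\qquad1\le|y_{n-1}|\le2,\qquad\frac1{8L}\le y_n^2\le\frac1{4L}$$

has conditional probability at least some $c>0$. Suppose that it occurs and that $s_{nn}\le L^{-3/2}s_{n-1,n}$. Then Lemma 4 applies with $k=n-1$, and

$$\kappa(\hat\alpha)\ge L/64-1\ge2(n+3)\ge2|y|^2 .$$

By (4.2), $R(\hat\alpha)\le1/4$. This forces $w_{n-1}(\hat\alpha)\le1/2$, and so $\|f_{\hat\alpha,n}\|^2\ge\sigma^2/(4s_{n-1,n}^2)$. Consequently

$$\mathcal E\|f_{\hat\alpha,n}\|^2\ge c\,\mathcal E\big[s_{n-1,n}^{-2}\,\mathbf 1\{s_{nn}\le L^{-3/2}s_{n-1,n}\}\big]. \tag{5.3}$$

Let $s$ be the smallest singular value of the operator formed from the first $n-1$ points, and let $u\in R^{n-1}$ be a corresponding unit singular vector. By (5.2), $s\le M|x_1-x_2|$. By interlacing, $s\le s_{n-1,n}$. Given the first $n-1$ points, the event

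$$|x_n-x_1|\le L^{-3/2}s/M$$

has probability at least $L^{-3/2}s/M$. On this event $\|A_n^*(e_n-e_1)\|\le L^{-3/2}s$, where the $e_i$ are the coordinate vectors. So the indicator in (5.3) equals one.

Moreover, a vector $v=\theta_1(u,0)+\theta_2(e_n-e_1)$ has $|\theta_2|\le|v|$ and $|\theta_1|\le3|v|$. Thus $\|A_n^*v\|\le4s|v|$ on a two-dimensional space, which gives $s_{n-1,n}\le4s$. The right side of (5.3) is therefore at least

$$c\,\mathcal E[s^{-1}]\ge c\,\mathcal E|x_1-x_2|^{-1}=\infty .$$

We have proved

**Theorem 3.** *Let the kernel satisfy (5.2). Let $n\ge3$ sample points be independent and uniform, with $A_n$ of full rank almost surely. With independent Gaussian noise and $J_n$ as in Section 4,*

$$\mathcal E\|f_{\hat\alpha,n}-f^*\|^2=\infty\qquad\text{for every }f^*\in L^2(0,1)\text{ and every }\sigma>0,$$

*where the expectation is taken over the points and the noise.*

This applies to the kernel in Vogel's numerical example, the periodic extension of $30x(1-x)$. That kernel is Lipschitz, and it has no vanishing Fourier coefficient, so distinct points give full rank. On a uniform grid it belongs to the first row of Corollary 1, with $b=4$. With random points the mean squared error is infinite for every solution.

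## 6. Conclusions

For the observed L-curve with Gaussian noise, the roughness hypothesis in Vogel's theorem can be dropped exactly when the discrete spectrum satisfies (4.8), for convergence in probability. Under Assumption 3, it can be dropped exactly when (4.9) holds, for convergence in mean square. In these cases the error is unbounded. The mechanism differs from the stagnation found in [13]: a corner created by the noise at the bottom of the spectrum becomes sharper than the corner created by the solution.

The divergence results require the search interval to reach the smallest squared singular value. They do not apply to implementations that impose a larger lower bound on $\alpha$. We have not determined the corresponding conditions for non-Gaussian noise.
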